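# Variable selection by normalized maximum likelihood: Extremal constraints among the symmetric norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian linear regression, the normalized maximum likelihood (NML) yields a different selection rule for each constraint imposed on the data. We ask which constraints are the worst and the best among all norms of the coefficient vector that are invariant under permutations and sign changes. The comparison concerns the leading term of the error probability, when $k$ of the $m$ coefficients are fixed and non-zero ($1\le k<m$) and either the noise vanishes or the sample size grows. For every such coefficient vector and every regular design, the rhomboid ($\ell_1$) is the worst constraint, uniquely so on $k+1$ coordinates. A norm built from the permutohedron and depending only on $k$ is always within a factor $e^{5/\sqrt k}$ of the best. The cube ($\ell_\infty$) is exactly the best when the coefficients are sufficiently unequal. If $k$ and the coefficients are unknown, the largest ratio to the best error probability is $m$ for the rhomboid, asymptotically $\sqrt{2m/\pi}$ for the Euclidean ball, and below 2 for the cube. Its minimum over symmetric norms is $2-(2\ln2+o(1))\ln\ln m/\ln m$, attained to this order by $\ell_p$ with $p=\log_2m$.

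*Keywords:* Gaussian linear regression; Model selection; Normalized maximum likelihood; Symmetric norm; Permutohedron

## 1. Introductory remarks and problem formulation

Consider the model

$$\mathbf y=\mathbf X_{\bar\gamma}\boldsymbol\beta+\sqrt\tau\,\mathbf z,\qquad \mathbf z\sim\mathcal N(\mathbf 0,\mathbf I). \tag{1}$$

The matrix $\mathbf X\in\mathbb R^{n\times m}$ has full column rank, and $\mathbf X_\gamma$ consists of its columns indexed by $\gamma$. The true structure $\bar\gamma$ has $k$ elements, where $1\le k<m$, and all entries of $\boldsymbol\beta\in\mathbb R^k$ are non-zero. The aim is to recover $\bar\gamma$ without knowing $\boldsymbol\beta$ or $\tau$.

The NML density exists for this problem only after the data space is constrained. Rissanen [12] used an ellipsoid, and Liski and Liski [6] introduced two others. Giurcăneanu, Razavi and Liski [3] extended the construction to general convex constraints and tried the rhomboid $\|\hat{\boldsymbol\beta}\|_1\le R$. For orthonormal regressors, they observed that it penalizes large models less than the ellipsoid does. They found this surprising, since the $\ell_1$ norm is associated with sparsity.

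The observation suggests an extremal question. Can any constraint be more prone to error than the rhomboid, and which constraint is the least prone? We answer it for *symmetric norms*, that is, norms $\rho$ on $\mathbb R^m$ that are invariant under permutations and sign changes of the coordinates. These are the norms that ignore the labels and the signs of the regressors. Shorter vectors are padded with zeros, so that one norm serves for all structures. The class contains the rhomboid and the Euclidean ball, called $\rho_0$ and $\rho_2$ in [3]. When $\mathbf X^\top\mathbf X$ is a multiple of $\mathbf I$, the other two ellipsoids also reduce to the ball.

The previous literature compares a few given constraints [3,6], or proves that particular criteria are consistent as the noise vanishes [2,4,13]. Penalty functions have been optimized in [10] for code length, and in [5] for their fit to a given source. To our knowledge, the selection error has not been optimized over the constraint. This paper contains the following results.

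(i) In Section 2, we show that the leading term of the error probability depends on the norm through a single number, which does not involve the design.

(ii) In Sections 3.1 and 3.2, we bound this number from both sides. The rhomboid attains the unfavorable bound. A permutohedral constraint attains the favorable one up to a factor $e^{5/\sqrt k}$. The main tool is a sharp inequality between the volumes of the unit ball in consecutive dimensions.

(iii) In Section 3.3, we solve to second order in $m$ the minimax problem of choosing the norm without knowing $k$ or $\boldsymbol\beta$.

Section 4 evaluates the formulas in examples, and Section 5 gives guidance on the choice of the constraint.

## 2. Error probability for a norm constraint

### 2.1. The criterion

Let $v_l$ be the volume of $\{\mathbf x\in\mathbb R^l:\rho(\mathbf x)\le1\}$, and let $\omega_l$ be the volume of the Euclidean unit ball in $\mathbb R^l$. For a structure $\gamma$ with $l\ge1$ elements, denote by $\hat{\boldsymbol\beta}_\gamma$ the least-squares estimate and by $\mathrm{RSS}_\gamma$ the residual sum of squares. Put $\mathbf G_\gamma=\mathbf X_\gamma^\top\mathbf X_\gamma$.

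Taking $\eta=v_l$ and $\zeta=1$ in [3, Eq. (22)] gives, up to an additive constant, the stochastic complexity

$$\mathrm{SC}_\rho(\mathbf y;\gamma)=\ln\Big[w_l\;v_l\,\rho(\hat{\boldsymbol\beta}_\gamma)^l\,|\mathbf G_\gamma|^{1/2}\;\omega_{n-l}\,\mathrm{RSS}_\gamma^{(n-l)/2}\Big], \tag{2}$$

where $w_l=l(n-l)e^{L(l)}$. Here $L$ is any fixed function. It allows for a description length of the structure, and it vanishes in the basic criterion. For the empty structure, the criterion is $\ln[ne^{L(0)}\omega_n\|\mathbf y\|^n]$, where $L(0)$ absorbs the hyper-parameters.

The candidates may be any family of structures that contains $\bar\gamma$ and for which

$$J=\{j\notin\bar\gamma:\ \bar\gamma\cup\{j\}\text{ is a candidate}\}$$

is non-empty. This covers exhaustive search as well as nested models. We write $P_\rho$ for the probability that $\bar\gamma$ is not the unique minimizer of (2).

### 2.2. The entry cost

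**Definition 2.1.** Put $r_k=v_{k+1}/v_k$. The *entry cost* at $\boldsymbol\beta\in\mathbb R^k$ is

$$\Omega_\rho(\boldsymbol\beta)=r_k\,\rho(\boldsymbol\beta). \tag{3}$$

This is the factor by which the volume $v_k\rho(\boldsymbol\beta)^k$ grows when a variable with zero coefficient enters the model. It does not change if $\rho$ is rescaled. Its role is that of the prior width in the Bayesian Occam factor [7].

We keep $m$, $\bar\gamma$, $\boldsymbol\beta$, $\rho$ and the candidates fixed, and call the design regular in either of the following regimes.

* **(H)** $\mathbf X$ is fixed, $n\ge2m$, and $\tau\to0$.
* **(L)** $\tau$ is fixed, $n\to\infty$, and $\mathbf X^\top\mathbf X/n$ has a positive definite limit.

Let $\mathbf g_j$ be the component of the $j$th column of $\mathbf X$ that is orthogonal to the columns of $\mathbf X_{\bar\gamma}$.

**Proposition 2.1.** *For every symmetric norm,*

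$$P_\rho\sim c\,\frac{w_k}{w_{k+1}}\,\frac{\sqrt\tau}{\Omega_\rho(\boldsymbol\beta)}\sum_{j\in J}\frac1{\|\mathbf g_j\|}, \tag{4}$$

*where $c=\sqrt{2/\pi}\,\omega_{n-k}/\omega_{n-k-1}$ in regime (H) and $c=2/\sqrt{\ln n}$ in regime (L). Hence, for any two symmetric norms and in both regimes,*

$$\lim\frac{P_\rho}{P_{\rho'}}=\frac{\Omega_{\rho'}(\boldsymbol\beta)}{\Omega_\rho(\boldsymbol\beta)}. \tag{5}$$

The proof, a standard calculation with the beta distribution, is in Appendix A.

The right-hand side of (5) does not involve the design. Ranking the constraints is therefore a geometric problem, in which a larger entry cost means fewer errors.

## 3. Extremal constraints

### 3.1. Volumes in consecutive dimensions

Let $\mathbf 1_j$ be the vector of $j$ ones, and put $\lambda_j=\rho(\mathbf 1_j)$. Let $S_j(\mathbf x)$ be the sum of the $j$ largest magnitudes among the entries of $\mathbf x$. Define

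$$\mathbf s_k=\Big(1,\frac{k-1}k,\dots,\frac1k\Big),\qquad t_{j,k}=S_j(\mathbf s_k)=j\Big(1-\frac{j-1}{2k}\Big),\qquad \|\mathbf x\|_{\Pi_k}=\max_{1\le j\le k}\frac{S_j(\mathbf x)}{t_{j,k}}.$$

In $\mathbb R^k$, the unit ball of $\|\cdot\|_{\Pi_k}$ is the convex hull of the signed permutations of $\mathbf s_k$, a *permutohedron*.

**Lemma 3.1.** *For every symmetric norm and $1\le k<m$,*

$$\frac2{\rho(\mathbf 1_{k+1})}\le\frac{v_{k+1}}{v_k}\le\frac2{\rho(\mathbf s_k)}. \tag{6}$$

See Appendix B for the proof.

The cube gives equality on both sides. The left inequality comes from the pyramid argument behind Meyer's dual Loomis–Whitney inequality [9]. The right inequality appears to be new.

The closest result is the theorem of Nayar and Tkocz [11] that the sequence $(v_l)$ is log-concave for every symmetric norm. Together with the inclusion of the unit ball in a rhomboid, it gives $r_k\le v_k^{1/k}\le2e/\lambda_k$. Lemma 3.1 gives $r_k<4/\lambda_k$, and part (c) below shows that the constant 4 cannot be lowered.

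### 3.2. The worst and the best constraints

**Proposition 3.1.** *Let $1\le k<m$ and $\boldsymbol\beta\in\mathbb R^k\setminus\{\mathbf 0\}$. Every symmetric norm satisfies*

$$\frac{2\|\boldsymbol\beta\|_1}{k+1}\le\Omega_\rho(\boldsymbol\beta)\le2\|\boldsymbol\beta\|_{\Pi_k}. \tag{7}$$

*Moreover:*

*(a) Equality holds on the left if and only if the restriction of $\rho$ to $\mathbb R^{k+1}$ is a multiple of $\|\cdot\|_1$.*

*(b) The cube has entry cost $2\|\boldsymbol\beta\|_\infty$. It attains the upper bound whenever $S_j(\boldsymbol\beta)\le t_{j,k}\|\boldsymbol\beta\|_\infty$ for all $j\le k$.*

*(c) The symmetric norm*

$$\rho^\sharp(\mathbf x)=\max\Big\{\|\mathbf x\|_\infty,\ \frac{\|\mathbf x\|_{\Pi_k}}{1+4/\sqrt k}\Big\} \tag{8}$$

*satisfies $\Omega_{\rho^\sharp}(\boldsymbol\beta)\ge2e^{-5/\sqrt k}\|\boldsymbol\beta\|_{\Pi_k}$ for all $\boldsymbol\beta\in\mathbb R^k$.*

The proof is in Appendix B.

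By (5) and part (a), the behavior noticed in [3] is extreme. Take any symmetric norm that is not rhomboidal on $\mathbb R^{k+1}$, any true coefficient vector, and any regular design. That norm eventually has a strictly smaller error probability than the rhomboid.

There is no conflict with the sparsity of $\ell_1$-penalized least squares. That method exploits the corners of the rhomboid. The criterion (2) charges for volume, and the volume of the rhomboid grows the least when a coordinate is added.

The ratio of the two bounds in (7) is $(k+1)\|\boldsymbol\beta\|_{\Pi_k}/\|\boldsymbol\beta\|_1$. It lies between 2, for equal coefficients, and $k+1$, which is approached when one coefficient dominates. The condition in (b) holds, for example, if the sorted magnitudes of $\boldsymbol\beta/\|\boldsymbol\beta\|_\infty$ are bounded by the entries of $\mathbf s_k$. Note also that the norm in (c) does not depend on $\boldsymbol\beta$.

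### 3.3. Unknown number of variables

The norm (8) depends on $k$, which is unknown in practice. Let $\Omega_k^*(\boldsymbol\beta)$ be the supremum of $\Omega_\rho(\boldsymbol\beta)$ over all symmetric norms. We measure the quality of a fixed norm by

$$\mathcal L_m(\rho)=\max_{1\le k<m}\ \sup_{\boldsymbol\beta\in\mathbb R^k\setminus\{\mathbf 0\}}\frac{\Omega_k^*(\boldsymbol\beta)}{\Omega_\rho(\boldsymbol\beta)}. \tag{9}$$

Both the numerator and the denominator are norms of $\boldsymbol\beta$, hence continuous. Excluding the vectors with zero entries therefore leaves (9) unchanged. By (5), $\mathcal L_m(\rho)$ is the worst limiting ratio between $P_\rho$ and the error probability of a symmetric norm chosen with knowledge of the truth.

**Proposition 3.2.** *Let $m\ge2$.*

*(a) For the rhomboid, the ball and the cube,*

$$\mathcal L_m(\ell_1)=m,\qquad \mathcal L_m(\ell_2)=\frac{2\omega_{m-1}}{\omega_m}\sim\sqrt{\frac{2m}\pi},\qquad \mathcal L_m(\ell_\infty)\le2-\frac2m.$$

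*(b) If $p=\log_2m$, then $\mathcal L_m(\ell_p)\le2(2e/p)^{1/p}$.*

*(c) As $m\to\infty$, the infimum over all symmetric norms satisfies*

$$\inf_\rho\mathcal L_m(\rho)=2-(2\ln2+o(1))\,\frac{\ln\ln m}{\ln m}, \tag{10}$$

*and $\mathcal L_m(\ell_{\log_2m})$ has the same expansion.*

The proof is in Appendix C.

The factor 2 comes from a conflict between two kinds of signal. To do well for equal coefficients at every size, $\lambda_k$ must keep growing with $k$. To do well for one dominant coefficient, $\lambda_k/\lambda_1$ must stay small. The $\ell_p$ norm with $p=\log_2m$ spreads a total growth of 2 evenly over all scales.

## 4. Numerical examples

The values below are evaluations of the formulas, and no simulation is involved.

*Example 1.* Take $k=5$, so that $\omega_6/\omega_5=5\pi/16$. Table 1 gives the limit of $P_\rho/P_{\ell_1}$, which is the same for all regular designs. Its last column is the bound from (7), below which no symmetric norm can go. In the last two rows, the cube is optimal.

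**Table 1.** Limiting error probability relative to the rhomboid.

| $\boldsymbol\beta$ | Ball | Cube | Lower bound |
|---|---|---|---|
| (1, 1, 1, 1, 1) | 0.759 | 0.833 | 0.500 |
| (5, 4, 3, 2, 1) | 0.687 | 0.500 | 0.500 |
| (16, 8, 4, 2, 1) | 0.570 | 0.323 | 0.323 |

*Example 2.* For $m=100$, the loss (9) is 100 for the rhomboid, about 8.0 for the ball, and at most 1.98 for the cube. The cubic criterion is as easy to compute as the others. Up to a constant, it equals

$$\frac{n-l}2\ln(\pi\,\mathrm{RSS}_\gamma)-\ln\Gamma\Big(\frac{n-l}2\Big)+l\ln\big(2\|\hat{\boldsymbol\beta}_\gamma\|_\infty\big)+\frac12\ln|\mathbf G_\gamma|+\ln l+L(l).$$

## 5. Conclusions

For recovering a fixed model at high signal-to-noise ratio or from a large sample, the symmetric constraints compare as follows: (a) the rhomboid is always the worst; (b) for a given large $k$, a permutohedral constraint is nearly the best for all coefficients at once; (c) the cube always loses less than a factor 2; (d) no single norm improves on this factor in the limit of large $m$, and $\ell_{\log_2m}$ attains the optimal second-order term.

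These statements concern regimes in which the errors are false inclusions. A larger entry cost also makes a very weak true variable harder to detect, so the ranking is not a ranking of prediction errors. We have not determined $\Omega_k^*(\boldsymbol\beta)$ exactly at finite $k$ outside the region in Proposition 3.1(b).

## Appendix A. Proof of Proposition 2.1

Let $A_\gamma$ be the event $\mathrm{SC}_\rho(\mathbf y;\gamma)\le\mathrm{SC}_\rho(\mathbf y;\bar\gamma)$, and write $A_j=A_{\bar\gamma\cup\{j\}}$. By the Bonferroni inequalities, it suffices to prove two things. First, $\Pr(A_j)$ is asymptotic to the $j$th term of (4). Second, all other events $A_\gamma$ with $\gamma\ne\bar\gamma$, and all intersections $A_i\cap A_j$ with $i\ne j$, have probability of smaller order.

Put $d=n-k$. Suppose that $\gamma\supset\bar\gamma$ has $h\ge1$ additional elements. Then $R=\mathrm{RSS}_{\bar\gamma}/\tau$ is $\chi_d^2$. The ratio $B=\mathrm{RSS}_\gamma/\mathrm{RSS}_{\bar\gamma}$ is independent of $R$ and has the beta distribution with parameters $a=(d-h)/2$ and $b=h/2$. By (2),

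$$A_\gamma=\{B^a\le\xi\,\kappa\,(\tau R)^{h/2}\}, \tag{A.1}$$

where

$$\xi=\frac{\rho(\hat{\boldsymbol\beta}_{\bar\gamma})^k\rho(\boldsymbol\beta)^h}{\rho(\hat{\boldsymbol\beta}_\gamma)^{k+h}},\qquad \kappa=\frac{w_k\,\omega_d\,v_k\,|\mathbf G_{\bar\gamma}|^{1/2}}{w_{k+h}\,\omega_{d-h}\,v_{k+h}\,|\mathbf G_\gamma|^{1/2}\rho(\boldsymbol\beta)^h}.$$

For $\gamma=\bar\gamma\cup\{j\}$ we have $|\mathbf G_\gamma|=\|\mathbf g_j\|^2|\mathbf G_{\bar\gamma}|$, so

$$\kappa=\frac{w_k\,\omega_d}{w_{k+1}\,\omega_{d-1}\,\|\mathbf g_j\|\,\Omega_\rho(\boldsymbol\beta)}. \tag{A.2}$$

With $\mathrm B(a,b)$ the beta function, the distribution function $F$ of $B^a$ is

$$F(x)=\frac1{a\,\mathrm B(a,b)}\int_0^x(1-t^{1/a})^{b-1}\,dt,\qquad0\le x\le1. \tag{A.3}$$

### A.1. Regime (H)

The event $E=\{\|\mathbf z\|\le\ln(1/\tau)\}$ fails with probability smaller than any power of $\tau$. On $E$, we have $\xi\to1$ uniformly.

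*Supersets.* By (A.3), $F(x)\sim x/(a\,\mathrm B(a,b))$ as $x\to0$, and $F(x)/x$ is bounded on $(0,\infty)$. Replace $\xi$ in (A.1) by $1\pm\epsilon$, condition on $R$, apply dominated convergence, and let $\epsilon\to0$. This gives

$$\Pr(A_\gamma)\sim\kappa\,\tau^{h/2}\,\frac{\mathbb E R^{h/2}}{a\,\mathrm B(a,b)}.$$

For $h=1$, the last fraction equals $\sqrt{2/\pi}$, and (A.2) gives the required term. For $h\ge2$, the probability is $O(\tau)$.

*Intersections.* On $E\cap A_j$, (A.1) forces $B\to0$ uniformly. Here $B$ is the squared sine of the angle between $\mathbf g_j$ and the residual of $\bar\gamma$. Since $\mathbf g_i$ and $\mathbf g_j$ are not parallel, $E\cap A_i\cap A_j$ is empty for small $\tau$.

*Other structures.* Let $\gamma\not\supset\bar\gamma$ have $l\le m-1$ elements. On $E$, $\mathrm{RSS}_\gamma$ is bounded away from zero, whereas $\mathrm{RSS}_{\bar\gamma}\le\tau\ln^2(1/\tau)$. For small $\tau$, the event $E\cap A_\gamma$ therefore requires $l\ge1$ and

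$$\|\hat{\boldsymbol\beta}_\gamma\|^l\le C\tau^{d/2}\ln^d(1/\tau),$$

with $C$ a constant. The Gaussian density of $\hat{\boldsymbol\beta}_\gamma$ is $O(\tau^{-l/2})$. Hence this has probability $O(\tau^{(d-l)/2}\ln^d(1/\tau))$. It is $o(\sqrt\tau)$, because $n\ge2m$ implies $d-l\ge2$.

### A.2. Regime (L)

Let $\mathbf P$ be the orthogonal projection onto the column space of $\mathbf X$, and let

$$E=\{\|\mathbf P\mathbf z\|\le\ln n,\ |R/n-1|\le n^{-1/4}\}.$$

This event fails with probability smaller than any power of $1/n$. On $E$, again $\xi\to1$ uniformly.

*Supersets.* We have $\omega_d/\omega_{d-h}\sim(2\pi/n)^{h/2}$. On $E$, the threshold in (A.1) is thus $(1+o(1))x$, where $x=\kappa(\tau n)^{h/2}$ is of exact order $n^{-h/2}$.

Put $\Lambda=\ln(1/x)$, and substitute $t=xe^{-u}$ in (A.3). Since $a\,\mathrm B(a,b)\sim\Gamma(b)a^{1-b}$,

$$F(x)\sim\frac{x\Lambda^{b-1}}{\Gamma(b)}\int_0^\infty\left[\frac{a(1-e^{-(\Lambda+u)/a})}{\Lambda}\right]^{b-1}e^{-u}\,du.$$

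The bracket tends to 1 and eventually lies in $[1/2,1+u]$, so the integral tends to 1. The same holds for $(1+o(1))x$. Therefore $\Pr(A_\gamma)\sim x\Lambda^{b-1}/\Gamma(b)$.

For $h=1$, we have $\Lambda\sim\frac12\ln n$, and (A.2) gives the required term, of order $(n\ln n)^{-1/2}$. For $h\ge2$, the probability is of smaller order.

*Intersections.* Let $T_j=\mathbf g_j^\top\mathbf z/\|\mathbf g_j\|$, so that $B=1-T_j^2/R$. On $E$ we have $|T_j|\le\ln n$, and hence $-a\ln B=(1+o(1))T_j^2/2$. Thus $E\cap A_j$ implies $T_j^2\ge(1-o(1))\ln n$.

The standard normal variables $T_i$ and $T_j$ eventually have absolute correlation at most some $\theta<1$. If both exceed $t$ in magnitude, so does one of $(T_i\pm T_j)/2$. This has probability at most $4e^{-t^2/(1+\theta)}$. It follows that $\Pr(A_i\cap A_j)\le n^{-1/(1+\theta)+o(1)}$, which is negligible.

*Other structures.* If $\gamma\not\supset\bar\gamma$, the squared distance from $\mathbf X_{\bar\gamma}\boldsymbol\beta$ to the column space of $\mathbf X_\gamma$ is at least a constant times $n$. On $E$, therefore, $\mathrm{RSS}_\gamma\ge(1+c_1)\mathrm{RSS}_{\bar\gamma}$ for some $c_1>0$. With $l=|\gamma|$, (2) gives

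$$\exp\{\mathrm{SC}_\rho(\mathbf y;\gamma)-\mathrm{SC}_\rho(\mathbf y;\bar\gamma)\}\ge n^{-C}(1+c_1)^{(n-l)/2}\|\hat{\boldsymbol\beta}_\gamma\|^l,$$

where the last factor is absent if $l=0$. For large $n$, the event $E\cap A_\gamma$ thus requires that $l\ge1$ and that $\|\hat{\boldsymbol\beta}_\gamma\|$ be exponentially small. The density of $\hat{\boldsymbol\beta}_\gamma$ is $O(n^{l/2})$, so this has exponentially small probability. □

## Appendix B. Proofs for Sections 3.1 and 3.2

We use Ky Fan's dominance theorem [1, Chapter IV]: if $S_j(\mathbf x)\le S_j(\mathbf x')$ for all $j$, then $\rho(\mathbf x)\le\rho(\mathbf x')$ for every symmetric norm. In particular, $\rho$ is non-decreasing in the magnitude of each entry. Comparing $\mathbf x$ with multiples of $\mathbf 1_j$ and of $\mathbf s_k$ gives

$$\rho(\mathbf x)\ge\frac{\lambda_j}j\,S_j(\mathbf x), \tag{B.1}$$

$$\rho(\mathbf x)\le\rho(\mathbf s_k)\,\|\mathbf x\|_{\Pi_k}\qquad(\mathbf x\in\mathbb R^k). \tag{B.2}$$

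Let $K_l=\{\mathbf x\in[0,\infty)^l:\rho(\mathbf x)\le1\}$, and let $u_l=2^{-l}v_l$ be its volume.

**Proof of Lemma 3.1.**

*Left inequality.* The point $\mathbf a=\mathbf 1_{k+1}/\lambda_{k+1}$ belongs to $K_{k+1}$. For each $i$, take the pyramid with apex $\mathbf a$ and base $K_{k+1}\cap\{x_i=0\}$. It lies in $K_{k+1}$ and has volume $u_k/((k+1)\lambda_{k+1})$. At each of its points, $x_i$ is a smallest coordinate. The $k+1$ pyramids therefore overlap only in null sets, and $u_{k+1}\ge u_k/\lambda_{k+1}$.

*Right inequality.* Let $\mathbf Z$ be uniform on $C=\{\mathbf x\in K_k:x_1\ge\dots\ge x_k\}$, and put $\delta=\mathbb EZ_k$. If $(\mathbf x,t)\in K_{k+1}$, then $\mathbf x\in K_k$. Splitting $K_{k+1}$ according to its smallest coordinate gives

$$u_{k+1}\le(k+1)\int_{K_k}\min_ix_i\,d\mathbf x=(k+1)\,u_k\,\delta. \tag{B.3}$$

This step amounts to the extension of $K_k$ that is also used in [11].

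Next we compare the spacings of $\mathbf Z$. Fix $j<k$ and $t>0$, and subtract $t$ from the coordinates $j+1,\dots,k$. This translation preserves the ordering and does not increase $\rho$ on $\{\mathbf x\in C:x_k\ge t\}$. It therefore maps that set into $\{\mathbf x\in C:x_j-x_{j+1}\ge t\}$. Hence

$$\Pr(Z_j-Z_{j+1}\ge t)\ge\Pr(Z_k\ge t).$$

Integration over $t$ gives $\mathbb E(Z_j-Z_{j+1})\ge\delta$. Summing these inequalities, we find that $\mathbb E\mathbf Z\ge k\delta\,\mathbf s_k$ entry by entry.

Since $\Pr(\rho(\mathbf Z)\le t)=t^k$ on $[0,1]$, monotonicity and Jensen's inequality yield

$$k\delta\,\rho(\mathbf s_k)\le\rho(\mathbb E\mathbf Z)\le\mathbb E\rho(\mathbf Z)=\frac k{k+1}.$$

With (B.3), this gives $u_{k+1}/u_k\le1/\rho(\mathbf s_k)$. □

**Proof of Proposition 3.1.** The lower bound in (7) follows from (6) and from (B.1) with $j=k+1$. The upper bound follows from (6) and (B.2).

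(a) For the rhomboid, $v_l=2^l/l!$, so equality holds.

Conversely, suppose that equality holds at $\boldsymbol\beta$. We may assume that the entries of $\boldsymbol\beta$ are non-negative with sum 1, and that $\lambda_{k+1}=k+1$. Then (B.1) says that $\rho\ge\|\cdot\|_1$ on $\mathbb R^{k+1}$.

Both inequalities used for the lower bound must be equalities. Thus $\rho(\boldsymbol\beta)=1$, and the pyramids have the same total volume as $K_{k+1}$. Their union is closed, so it equals $K_{k+1}$.

Let $Q$ be the convex hull of the permutations of $(\boldsymbol\beta,0)$. This vector is not constant, so $Q$ has full dimension in the hyperplane $\sum x_i=1$. The apex $\mathbf a=\mathbf 1_{k+1}/(k+1)$ is the average of its vertices, hence a relative interior point. On $Q$, convexity gives $\rho\le1$, and so $\rho=1$.

For large $t$, it follows that $\mathbf x=(\mathbf e_1+t\mathbf a)/(1+t)$ satisfies $\rho(\mathbf x)=1$, where $\mathbf e_1$ is the first unit vector. This point lies in one of the pyramids. Write $\mathbf x=s\mathbf a+(1-s)\mathbf b$, where $\mathbf b\in K_{k+1}$ has a zero entry. Comparing the smallest entries gives $s=t/(1+t)$, whence $\mathbf b=\mathbf e_1$.

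Therefore $\rho(\mathbf e_1)\le1$. The triangle inequality now gives $\rho\le\|\cdot\|_1$, so the two norms agree on $\mathbb R^{k+1}$.

(b) For the cube, $r_k=2$. The stated condition means that $\|\boldsymbol\beta\|_{\Pi_k}=\|\boldsymbol\beta\|_\infty$.

(c) Formula (8) defines a symmetric norm in every dimension, consistently with zero padding. Put $h=\lceil\sqrt k\rceil$ and $N=k+h$. Let $\mathbf U$ be uniform on $[0,1]^N$, with sorted entries $U_{[1]}\ge\dots\ge U_{[N]}$.

By the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [8], the empirical distribution function of the entries deviates from the true one by more than $\epsilon$ with probability at most $2e^{-2N\epsilon^2}$. Take $\epsilon=1/\sqrt k$. With probability at least $1-2e^{-2}>e^{-1}$, we then have, for all $i\le k$,

$$U_{[i]}\le1-\frac iN+\frac1{\sqrt k}\le1-\frac{i-1}k+\frac2{\sqrt k}.$$

The last step uses $(i-1)/k-i/N\le(h-1)/N\le1/\sqrt k$.

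Since $t_{j,k}\ge j/2$, summation gives $S_j(\mathbf U)\le(1+4/\sqrt k)\,t_{j,k}$ for all $j\le k$. On this event, $\rho^\sharp(\mathbf U)\le1$. Consequently $v_N\ge2^N/e$, while $v_k\le2^k$.

By the log-concavity theorem [11], $r_l$ is non-increasing in $l$. Hence

$$r_k^{\,h}\ge\frac{v_N}{v_k}\ge\frac{2^h}e,\qquad\text{so}\qquad r_k\ge2e^{-1/\sqrt k}.$$

Finally, $\rho^\sharp(\boldsymbol\beta)\ge e^{-4/\sqrt k}\|\boldsymbol\beta\|_{\Pi_k}$. Multiplying the last two bounds completes the proof. □

## Appendix C. Proof of Proposition 3.2

Normalize $\rho$ so that $\lambda_1=1$. By (7) and (B.1),

$$\mathcal L_m(\rho)\le\max_{1\le j\le k<m}\ \frac{2}{r_k\,\lambda_j\left(1-\frac{j-1}{2k}\right)}. \tag{C.1}$$

Proposition 3.1(b) gives $\Omega_k^*(\mathbf e_1)=2$, so

$$\mathcal L_m(\rho)\ge2/r_k\qquad(1\le k<m). \tag{C.2}$$

For the $\ell_p$ norm, $\lambda_j=j^{1/p}$. The logarithm of $j^{1/p}\big(1-\frac{j-1}{2k}\big)$ is concave in $j$, so its minimum is at $j=1$ or $j=k$. Thus

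$$\lambda_j\Big(1-\frac{j-1}{2k}\Big)\ge\min\Big\{1,\ \tfrac12k^{1/p}\big(1+\tfrac1k\big)\Big\}. \tag{C.3}$$

(a) If $p\le2$, the minimum in (C.3) equals 1. Since $r_k$ is non-increasing, (C.1) and (C.2) give $\mathcal L_m(\ell_p)=2/r_{m-1}$. This is the stated value for $p=1$ and for $p=2$. For the cube, (C.1) is at most $\max_{k<m}2k/(k+1)=2-2/m$.

(b) Log-convexity of $\Gamma$ gives $\Gamma(x+s)\le x^s\Gamma(x)$ and $\Gamma(1+s)\ge e^{-s}$, for $x>0$ and $0\le s\le1$. The formula for the volume of the $\ell_p$ ball then yields

$$r_k=\frac{2\,\Gamma(1+1/p)\,\Gamma(1+k/p)}{\Gamma(1+(k+1)/p)}\ge2e^{-1/p}(1+k/p)^{-1/p}.$$

We treat the two terms of (C.3) in turn. Since $1+k/p\le2m/p$ and $m^{1/p}=2$,

$$r_k\ge\Big(\frac p{2e}\Big)^{1/p}.$$

By Bernoulli's inequality, $(1+p/k)^{1/p}\le1+1/k$. Therefore

$$r_k\cdot\tfrac12k^{1/p}\big(1+\tfrac1k\big)\ge\Big(\frac pe\Big)^{1/p}\frac{1+1/k}{(1+p/k)^{1/p}}\ge\Big(\frac pe\Big)^{1/p}.$$

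Substituting both bounds in (C.1) proves (b).

(c) The bound in (b) equals $2-(2+o(1))(\ln p)/p$, which is the right-hand side of (10). It remains to show that no symmetric norm does better.

We may assume that $\mathcal L_m(\rho)=2e^{-\eta}$ with $\eta\ge0$. Put $q=\lceil\ln m\rceil$, and let $N$ be the largest integer with $q^N<m$. Then $N\sim\ln m/\ln\ln m$.

Take $k=q^i$ with $2\le i\le N$. Since $\|\mathbf 1_k\|_{\Pi_k}=2k/(k+1)$, Proposition 3.1(c) gives

$$\Omega_k^*(\mathbf 1_k)\ge4e^{-6/\sqrt k}\ge4e^{-6/q}.$$

The definition of $\mathcal L_m$ therefore implies

$$r_k\lambda_k\ge2e^{\eta-6/q}. \tag{C.4}$$

Now put $j=k/q$, and apply the upper bound in (7) to $\mathbf 1_j$ padded to length $k$:

$$r_k\lambda_j\le\frac2{1-\frac{j-1}{2k}}\le2e^{1/q}. \tag{C.5}$$

Dividing (C.4) by (C.5) gives $\lambda_{q^i}\ge e^{\eta-7/q}\lambda_{q^{i-1}}$. Since $\lambda_q\ge1$, iteration yields

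$$\lambda_{q^{N-1}}\ge e^{(N-2)(\eta-7/q)}.$$

On the other hand, (C.2) gives $r_k\ge1$. Thus (C.5) with $k=q^N$ shows that $\lambda_{q^{N-1}}\le2e^{1/q}$. Combining the two bounds,

$$\eta\le\frac7q+\frac{\ln2+1/q}{N-2}=(\ln2+o(1))\,\frac{\ln\ln m}{\ln m},$$

uniformly in $\rho$. Since $\mathcal L_m(\rho)\ge2-2\eta$, (10) follows. □
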